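# A SHORT PROOF OF GLOBAL CONVERGENCE FOR VARDI'S TRUST REGION ALGORITHM WITH EXACT λ-SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi's trust region algorithm for equality constrained minimization chooses its step from a curve parametrized by a regularization parameter $\lambda$. His main theorem states that every accumulation point is feasible and stationary when $\lambda$ minimizes a penalty function. It assumes smooth data, independent constraint gradients, a bounded level set, sufficiently large penalty coefficients, and bounded, uniformly positive definite Hessian approximations.

We give a short, self-contained proof. For one fixed value of $\lambda$, the trial step at every iterate is a gradient step for the Lagrangian with relative error at most $1/2$. The theorem then follows from Taylor's formula and a telescoping sum. The argument needs no uniform lower bound on the Hessian approximations and yields an $O(\varepsilon^{-2})$ iteration bound.

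We also include a direct proof of Vardi's local superlinear convergence theorem, which assumes Lipschitz second derivatives and a positive definite Hessian of the Lagrangian at the solution.

## 1. Introduction.

We are concerned with minimizing $f(x)$ over $x\in\mathbb R^n$ subject to $h_i(x)=0$, $i=1,\dots,m$, where $m<n$. A trust region method for this problem must allow for linearized constraints that have no solution inside the region. Vardi [14] did so by relaxing those constraints. His main result [14, Thm. 4.1] is the global convergence of the resulting algorithm under an exact search on an $\ell_1$ penalty function.

The proof in [14] has three stages. First, the step and its multiplier are computed explicitly and their asymptotic behavior as $\lambda\to\infty$ is found. Next, descent at each nonstationary point is deduced, with separate treatment of satisfied and violated constraints. Finally, following Han [10], one extracts convergent subsequences of the iterates and of the Hessian approximations, and obtains a contradiction from the continuity of the step.

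Byrd, Schnabel and Shultz [3] and Dennis, El-Alem and Maciel [6] developed convergence theories for trust region methods with other acceptance rules. Berahas et al. [1] and Curtis, O'Neill and Robinson [5] analyze sequential quadratic programming along straight lines, with an adaptive penalty parameter; an $O(\varepsilon^{-2})$ bound appears in [5]. These results concern other algorithms, and we know of no later proof of Vardi's theorem itself.

The closest argument to ours is that of Schechtman et al. [11]. They prove sufficient decrease of an exact penalty function, and then sum, for first-order methods that include discretizations of the flow of Tanabe [12] and Yamashita [15]. (See Goyens and Feppon [8] for the history.) The vector field $-p$ of that flow is also the limiting direction found by Vardi.

Our contribution is the inequality $\|\lambda s+p\|\le\frac12\|p\|$ for Vardi's step $s$. It is read off from the equations for $s$ without solving them, and it is uniform over the iterates. It therefore replaces both the asymptotic analysis and the argument by contradiction. What remains is the familiar reasoning for gradients with bounded relative error (see, e.g., Carter [4]), together with Vardi's observation that the penalty terms absorb the multiplier terms.

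We recall the quasi-Newton step in § 2 and estimate the trust region step in § 3. In § 4 we deduce the global theorem. We also prove the local theorem [14, Thm. 4.5] there, by a condensed form of a classical argument. In § 5 we replace the exact search by a finite one. No result of [14] is assumed.

*Notation Convention:* A superscript $k$ is an iteration index, and a superscript $+$ marks the next iterate. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.

## 2. The quasi-Newton step.

Throughout, as in [14], the functions $f,h_1,\dots,h_m$ are twice continuously differentiable and the $n\times m$ matrix $\nabla h(x)$ has rank $m$ for all $x$. The Lagrangian is $L(x,v)=f(x)+h(x)^Tv$. At the current point we abbreviate $g=\nabla f(x)$, $A=\nabla h(x)$ and $h=h(x)$.

Given a symmetric positive definite matrix $B$, the quasi-Newton step $s$ and the new multiplier $v^+$ are defined by

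$$
\begin{pmatrix}B&A\\A^T&0\end{pmatrix}\begin{pmatrix}s\\v^+-v\end{pmatrix}=-\nabla L(x,v).\tag{2.1}
$$

After a step, put $y=\nabla_xL(x+s,v^+)-\nabla_xL(x,v^+)$. If $y^Ts\le0$, then $B^+=B$. Otherwise $B^+$ is the BFGS update, whose inverse form is

$$
(B^+)^{-1}=\Big(I-\frac{sy^T}{y^Ts}\Big)B^{-1}\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.\tag{2.2}
$$

In either case $B^+$ is symmetric positive definite.

## 3. The trust region step.

Let $P=I-A(A^TA)^{-1}A^T$ be the orthogonal projector onto the null space of $A^T$, and let $q=A(A^TA)^{-1}h$. For $\lambda\ge0$, Vardi's step $s=s(\lambda)$ and multiplier $v^+$ solve

$$
(B+\lambda I)s+g+Av^+=0,\qquad A^Ts=-\alpha h,\tag{3.1}
$$

where

$$
\alpha=\min\Big\{1,\ \max\Big\{\frac1\lambda,\ \frac{\|B\|\,\|Pg\|}{\lambda^2\|q\|}\Big\}\Big\}.\tag{3.2}
$$

(In [14] the norms $\|Pg\|$ and $\|q\|$ are written in terms of a Q-R decomposition of $A$.) For $\lambda=0$ one takes $\alpha=1$, which gives (2.1). If $h=0$, then $\alpha$ does not affect the step, and we omit the second entry of the maximum.

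Define the continuous functions

$$
\hat v(x)=(A^TA)^{-1}(h-A^Tg),\qquad p(x)=g+A\hat v(x)=\nabla_xL(x,\hat v).
$$

They satisfy

$$
Pp=Pg,\qquad A^Tp=h.\tag{3.3}
$$

In particular, a point where $p$ vanishes is both feasible and stationary.

**LEMMA 3.1.** *If $\lambda\ge\max\{1,5\|B\|\}$, then $\|\lambda s+p\|\le\frac12\|p\|$.*

*Proof.* Put $d=\lambda s+p$. By (3.1) and (3.3), $Pd=-PBs$ and $A^Td=(1-\lambda\alpha)h$. Hence

$$
d=-PBs-(\lambda\alpha-1)q.
$$

Since $\lambda\ge1$, (3.2) gives $0\le(\lambda\alpha-1)\|q\|\le\|B\|\,\|Pg\|/\lambda$. Also $\|Pg\|=\|Pp\|\le\|p\|$. Therefore

$$
\|d\|\le\frac{\|B\|}{\lambda}\big(\|\lambda s\|+\|p\|\big)\le\frac15\big(\|d\|+2\|p\|\big),
$$

that is, $\|d\|\le\frac12\|p\|$. ∎

Progress is measured by the penalty function

$$
PL(x)=f(x)+\sum_i\mu_i|h_i(x)|,
$$

with fixed coefficients $\mu_i>0$. We shall use the condition

$$
\mu_i\ge|\hat v_i(x)|,\qquad i=1,\dots,m.\tag{3.4}
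$$

**THEOREM 3.2.** *Let $\Omega\subset\mathbb R^n$ be compact and let $\beta>0$. There is a constant $\Lambda\ge1$ such that*

$$
PL(x+s(\lambda))\le PL(x)-\frac{\|p(x)\|^2}{4\lambda}\tag{3.5}
$$

*whenever $\lambda\ge\Lambda$, $\|B\|\le\beta$, and $x\in\Omega$ satisfies (3.4).*

*Proof.* The second derivatives of $f$ and $h$ are bounded within distance 1 of $\Omega$. By Taylor's formula there is thus an $M$ such that, for $x\in\Omega$ and $\|s\|\le1$,

$$
PL(x+s)\le f(x)+g^Ts+\sum_i\mu_i|(h+A^Ts)_i|+M\|s\|^2.
$$

Take $\Lambda=\max\{1,\,5\beta,\,16M,\,2\max_\Omega\|p\|\}$. For $\lambda\ge\Lambda$, Lemma 3.1 gives

$$
p^Ts\le-\frac{\|p\|^2}{2\lambda},\qquad\|s\|\le\frac{2\|p\|}{\lambda}\le1.
$$

From $A^Ts=-\alpha h$ we have $h+A^Ts=(1-\alpha)h$ and $g^Ts=p^Ts+\alpha\hat v^Th$. Since $0\le\alpha\le1$, it follows that

$$
PL(x+s)-PL(x)\le p^Ts+\alpha\sum_i\big(\hat v_ih_i-\mu_i|h_i|\big)+M\|s\|^2.
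$$

The sum is nonpositive by (3.4), and $M\|s\|^2\le4M\|p\|^2/\lambda^2\le\|p\|^2/(4\lambda)$. This proves (3.5). ∎

We can now state Vardi's algorithm with exact $\lambda$-search. The stopping test is left out, so the sequence of iterates is infinite.

**ALGORITHM I**

*Step 1:* Choose $x^0$, $v^0$ and a symmetric positive definite $B^0$. Set $k=0$.

*Step 2:* With $x=x^k$ and $B=B^k$ in (3.1), choose $\lambda\ge0$ to minimize $PL(x^k+s(\lambda))$.

*Step 3:* Set $x^{k+1}=x^k+s(\lambda)$, $v^{k+1}=v^+$ and $B^{k+1}=B^+$. Increase $k$ by one and go to Step 2.

## 4. Convergence properties.

**THEOREM 4.1.** *Let $\{x^k\}$ be generated by Algorithm I. Suppose that $\|B^k\|\le\beta$ for all $k$, that (3.4) holds at every $x^k$, and that $\Omega=\{x:PL(x)\le PL(x^0)\}$ is bounded. Then $\{x^k\}$ is bounded and $\sum_k\|p(x^k)\|^2<\infty$. Every accumulation point $\bar x$ satisfies*

$$
h(\bar x)=0,\qquad\nabla f(\bar x)+\nabla h(\bar x)\bar v=0,\qquad\text{where }\bar v=\hat v(\bar x).
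$$

*Proof.* The set $\Omega$ is compact; let $\Lambda$ be given by Theorem 3.2. The exact search does at least as well as $\lambda=\Lambda$. So if $x^k\in\Omega$, then

$$
PL(x^{k+1})\le PL(x^k)-\frac{\|p(x^k)\|^2}{4\Lambda}.\tag{4.1}
$$

By induction all iterates lie in $\Omega$, and summing (4.1) gives

$$
\sum_k\|p(x^k)\|^2\le4\Lambda\Big(PL(x^0)-\min_\Omega PL\Big)<\infty.\tag{4.2}
$$

Hence $p(\bar x)=0$ by continuity, and $h(\bar x)=0$ by (3.3). ∎

Theorem 4.1 contains [14, Thm. 4.1], which assumes in addition that the inequalities (3.4) are strict and that the eigenvalues of the $B^k$ are bounded away from zero. It also gives a rate. Since $\|h\|\le\|A\|\,\|p\|$ and $A$ is bounded on $\Omega$, (4.2) shows that only $O(\varepsilon^{-2})$ iterates can have $\|\nabla L(x^k,\hat v(x^k))\|>\varepsilon$.

We turn to the local theorem, which is independent of the foregoing. It concerns a version of the algorithm in which steps are tested on the Lagrangian.

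**ALGORITHM II**

*Steps 1 and 3:* As in Algorithm I.

*Step 2:* Try $\lambda=0$ first, and increase $\lambda$ (that is, shrink the trust region) only if this is needed to obtain

$$
L(x^k+s,v^+)<L(x^k,v^+).\tag{4.3}
$$

The idea of the next proof is the bounded deterioration principle of Broyden, Dennis and Moré [2], [7], which Han [9] and Tapia [13] carried over to constrained problems. We only shorten it, by rescaling and by combining the two errors in one decreasing quantity. Write $z=(x,v)$.

**THEOREM 4.2.** *Suppose that $\nabla L(z^*)=0$, that $H=\nabla^2_{xx}L(z^*)$ is positive definite, and that the Hessians of $f,h_1,\dots,h_m$ are Lipschitz near $x^*$. There are $\varepsilon,\delta>0$ with the following property. If $\|z^0-z^*\|<\varepsilon$, $\|(B^0)^{-1}-H^{-1}\|<\delta$, and the steps $s$ of Algorithm II are nonzero, then $\lambda=0$ is accepted at every iteration and $z^k\to z^*$ q-superlinearly.*

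*Proof.* The step (2.1), the update (2.2) and the test (4.3) are invariant under invertible linear changes of the variable $x$, and so is q-superlinear convergence. We may therefore assume $H=I$. Consider one step (2.1) with $s\ne0$, and put

$$
e=\|z-z^*\|,\qquad E=B^{-1}-I,\qquad u=s/\|s\|,\qquad\theta=\|Eu\|.
$$

Suppose that $e\le\rho$ and $\|E\|_F\le\rho$. The constants implied by $O(\cdot)$ below are uniform for all sufficiently small $\rho$.

*The step.* The matrix $J=\nabla^2L(z^*)$ is nonsingular, because $H=I$ and $\nabla h(x^*)$ has full rank. The matrix in (2.1) equals $J+\operatorname{diag}(B-I,0)+O(e)$, so its inverse is bounded. Moreover $\nabla L(z)=J(z-z^*)+O(e^2)$. Thus (2.1) gives first $z^+-z=O(e)$, and then

$$
J(z^+-z^*)=\begin{pmatrix}(I-B)s\\0\end{pmatrix}+O(e^2).
$$

Since $I-B=BE$, we obtain, for some constant $C$,

$$
e^+\le C(\theta+e)\,e.\tag{4.4}
$$

*The test.* On the segment from $x$ to $x+s$ we have $\nabla^2_{xx}L(\cdot,v^+)=I+O(e)$. Also $\nabla_xL(x,v^+)=-Bs$ by (2.1). Hence

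$$
L(x+s,v^+)-L(x,v^+)=-s^TBs+\big(\tfrac12+O(e)\big)\|s\|^2=\big(-\tfrac12+O(\rho)\big)\|s\|^2<0,
$$

and the step is accepted.

*The update.* The same Hessian estimate gives $y=s+O(e\|s\|)$, so $y^Ts>0$. With the orthogonal projector $R=I-uu^T$, formula (2.2) becomes

$$
(B^+)^{-1}=R(I+E)R+uu^T+O(e)=I+RER+O(e).
$$

Now $\|RER\|_F^2\le\|ER\|_F^2=\|E\|_F^2-\theta^2$. After enlarging $C$ we thus have

$$
\|E^+\|_F^2\le\|E\|_F^2-\theta^2+Ce.\tag{4.5}
$$

*Conclusion.* Decrease $\rho$ so that $4C\rho\le1$. Then (4.4) gives $e^+\le e/2$, and by (4.5) the quantity $\Phi=\|E\|_F^2+2Ce$ satisfies $\Phi^+\le\Phi-\theta^2$. For small $\varepsilon$ and $\delta$ the inequalities $e\le\rho$ and $\Phi\le\rho^2$ hold initially, and hence at every iteration. It follows that $e\to0$ and that the values $\theta^2$ have a finite sum. Thus $\theta\to0$, and $e^+/e\to0$ by (4.4). ∎

## 5. Implementation of the λ-search.

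The exact search entered the proof of Theorem 4.1 only through (4.1), so a finite search can take its place. In Step 2 of Algorithm I, try $\lambda=1,2,4,\dots$ and accept the first value that satisfies (3.5). This requires no knowledge of $M$, $\beta$ or $\Lambda$.

Under the hypotheses of Theorem 4.1, Theorem 3.2 shows that the search stops with $\lambda<2\Lambda$. Hence (4.1) and (4.2) hold with $2\Lambda$ in place of $\Lambda$. The conclusions of Theorem 4.1 and the $O(\varepsilon^{-2})$ bound remain valid.

## REFERENCES

[1] A. S. Berahas, F. E. Curtis, D. P. Robinson and B. Zhou, *Sequential quadratic optimization for nonlinear equality constrained stochastic optimization*, arXiv:2007.10525.

[2] C. G. Broyden, J. E. Dennis and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] R. H. Byrd, R. B. Schnabel and G. A. Shultz, *A trust region algorithm for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 24 (1987), pp. 1152–1170.

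[4] R. G. Carter, *On the global convergence of trust region algorithms using inexact gradient information*, SIAM J. Numer. Anal., 28 (1991), pp. 251–265.

[5] F. E. Curtis, M. J. O'Neill and D. P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

[6] J. E. Dennis, M. El-Alem and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[7] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[8] F. Goyens and F. Feppon, *The Riemannian landing method: from projected gradient flows to SQP*, arXiv:2603.24309.

[9] S.-P. Han, *Superlinearly convergent variable metric algorithms for general nonlinear programming problems*, Math. Programming, 11 (1976), pp. 263–282.

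[10] S.-P. Han, *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., 22 (1977), pp. 297–309.

[11] S. Schechtman, D. Tiapkin, M. Muehlebach and É. Moulines, *Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold*, arXiv:2303.09261.

[12] K. Tanabe, *A geometric method in nonlinear programming*, J. Optim. Theory Appl., 30 (1980), pp. 181–210.

[13] R. A. Tapia, *Diagonalized multiplier methods and quasi-Newton methods for constrained optimization*, J. Optim. Theory Appl., 22 (1977), pp. 135–194.

[14] A. Vardi, *A trust region algorithm for equality constrained minimization: convergence properties and implementation*, SIAM J. Numer. Anal., 22 (1985), pp. 575–591.

[15] H. Yamashita, *A differential equation approach to nonlinear programming*, Math. Programming, 18 (1980), pp. 155–168.
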